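# Perfect Dynamical Privacy in Distributed Computing: Smooth Tasks and the Price of Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

A global dynamics eavesdropper reads the whole state of every node at every step of a distributed computing protocol, but not the messages exchanged within a step. The network then has no secret memory apart from its data, and standard linear equation solvers are known to disclose that data. In this paper we ask when a protocol can converge to the exact answer while the law of its entire state trajectory depends on the answer alone. We show that this is possible, on every connected graph, for every sufficiently smooth function of bounded, finite-dimensional real data. Linear equations from a compact set of uniquely solvable systems can be solved in this way in almost surely finite time.

The smoothness required grows with distance. If two nodes at distance $\Delta$ hold all the data, in dimensions $d_a$ and $d_b$, the critical Hölder exponent is exactly $\frac12\min(d_a,d_b)\lfloor(\Delta-1)/2\rfloor$. For arbitrary data placements of total dimension $d$, we determine it up to a factor $O(\log d)$ and an additive term $O(d\log d)$. Averaging under one private upper bound has no such protocol once some node is nine hops from the owner of the bound, although every continuous task allows arbitrarily small leakage. Our protocols use exact real arithmetic, are not claimed to be efficient, and do not protect nodes from one another.

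## 1 Introduction

Distributed algorithms let a network solve a problem whose data are spread over its nodes. Consensus-based methods do this for constrained optimization [2] and for linear equations [3]. Each node keeps a state, talks to its neighbors, and updates the state using its own data. The states therefore carry information about the data.

Liu, Wu, Manchester and Shi [1] identified a threat that encrypting the messages does not remove. A state may be a voltage, a velocity or a workload, and an outside party may simply measure it. They called such a party a *dynamics eavesdropper*. They proved that two standard solvers reveal every node's equation to a global eavesdropper from almost every initial condition. They also illustrated the accuracy lost under differential privacy, and concluded that distributed computing inevitably puts local data at risk.

Their remedy, the Privacy-Preserving-Summation-Consistent (PPSC) mechanism, replaces states by masked states with the same sum. It needs the true states to stay hidden, and it needs a complete consensus run in every iteration. They left open the resulting truncation errors and the extension to tasks that are not built on consensus.

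A more basic question lies behind these. If all states are exposed at all times, can a network compute the answer and disclose nothing else? It cannot forward private data or keep a key, because anything stored until the next step is exposed.

In this paper we show that the answer depends on how smooth the task is and on how far apart the data are. The main results are as follows.

- Every sufficiently smooth task on bounded, finite-dimensional data has a convergent protocol whose state trajectory reveals only the answer. This privacy persists if the eavesdropper overwrites states (Theorem 1).
- For a compact set of uniquely solvable linear equations, a time-invariant protocol has the same privacy and reaches the exact solution in almost surely finite time (Theorem 2).
- The required smoothness grows with distance. We find the threshold exactly for two data holders in any graph. For other placements we find it up to a logarithmic factor and an additive term (Theorem 3).
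- Averaging under one private upper bound has no perfectly private protocol when some node is at least nine hops from the owner of the bound (Theorem 4).

These are results about feasibility. The constants in our protocols can be very large, and messages are assumed to be hidden from the eavesdropper.

Section 2 gives the model and discusses earlier work. Section 3 presents the protocols, and Section 4 the limits. Section 5 concludes. Proofs are in the appendices.

**Notation.** We write $\mathrm{dist}$ for graph distance, $\sigma_j(\cdot)$ for the $j$-th largest singular value, and $q_+=\max(q,0)$. The space $C^s$ consists of functions with continuous derivatives up to order $\lfloor s\rfloor$, the highest being Hölder with exponent $s-\lfloor s\rfloor$. Constants $C,c>0$ may change from line to line.

## 2 Perfect Privacy in Distributed Computation

### 2.1 Distributed Computations

Let $\mathrm G=(\mathrm V,\mathrm E)$ be a connected undirected graph with $n\ge2$ nodes and diameter $\delta$. Node $i$ has neighbor set $\mathrm N_i$, and $\bar{\mathrm N}_i=\mathrm N_i\cup\{i\}$. It holds data $D_i\in\mathbb R^{d_i}$, where $d_i=0$ is allowed. Put $d_A=\sum_{i\in A}d_i$ and $d=d_{\mathrm V}\ge1$. A *task* is a continuous map $\Phi:X\to\mathbb R^m$ on a compact set $X\subset\mathbb R^d$ of datasets $D=(D_1,\dots,D_n)$.

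We use the distributed computing protocol of [1], with its randomness written out.

**DCP.** Starting from a fixed state $\mathbf x(0)$, at each time $t$ every node $i$ does the following.

1. It draws a fresh independent random number $r_i(t)$, uniform on $[0,1]$.
2. It sends $\mathbf c_i(t)=l_{i,t}(\mathbf x_i(t),D_i,r_i(t))$ to its neighbors.
3. It sets $\mathbf x_i(t+1)=f_{i,t}\big(\mathbf x_i(t);\ \mathbf c_j(t),j\in\mathrm N_i;\ D_i,r_i(t)\big)$.

States and messages lie in Euclidean spaces of any dimension, and the maps are Borel. One uniform number can generate any countable family of independent real random variables. A data-dependent initialization counts as a first round.

The protocol *computes* $\Phi$ if, for every $D\in X$, a designated part $\mathbf y_i(t)$ of each state converges almost surely to $\Phi(D)$.

### 2.2 Dynamics Eavesdroppers

A global dynamics eavesdropper knows the protocol and observes $(\mathbf x(t))_{t\ge0}$. It necessarily learns $\Phi(D)$.

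**Definition 1.** A DCP is *perfectly private* for $\Phi$ if $(\mathbf x(t))_{t\ge0}$ has the same law under $D$ and $D'$ whenever $\Phi(D)=\Phi(D')$. It is *strongly private* if, at every time and from every state, the law of the next state depends on $D$ only through $\Phi(D)$.

By induction on time, strong privacy implies perfect privacy. It also protects against an eavesdropper who overwrites states adaptively between rounds. In particular, it covers the passive and active local dynamics eavesdroppers of [1]. Our protocols are strongly private, and our impossibility results assume only perfect privacy.

### 2.3 Privacy Notions and Related Works

Proposition 1 of [1] regards a dataset as private if some other dataset produces exactly the same law. Definition 1 asks for this equality between all datasets with the same answer, which is the most that correctness permits.

Differentially private optimization [4] trades accuracy for privacy. Exact averages can be protected by correlated noise [5], and bounded real sums can be protected perfectly by modular masks [6]. Private summation also yields linear equation solvers [7]. Applied to the normal equations, however, it discloses $\mathbf H^\top\mathbf H$ as well as the solution. Leakage bounds for nonlinear aggregation against curious nodes are studied in [8].

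General secure computation [9] relies on secret memory. Exposed memory is the subject of pan-privacy [10], which gives differential privacy guarantees. The closest cryptographic works concern one-message computation [11] and additive randomized encodings [12]. On finite domains, the randomized group products used in [11] need only randomness shared by consecutive factors, so they fit our model. Quantizing real data does not give perfect privacy, because approximation errors themselves leak information [13].

We borrow several tools. The edge masks go back to Chaum [14], and vetoing a sum with a uniform element is a standard device (see [12]). Sampling a random level of a series to avoid truncation bias appears in [15]. The expectations in (1) below are correlations of a network with independent sources, as in [16]. At distances three and four, our exponent is the classical smoothness threshold for a kernel to be of trace class [17].

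## 3 Perfectly Private Protocols

### 3.1 Mechanism Definition

Our protocols repeat a one-round, summation-consistent step over a compact abelian group $\mathbb A$.

**Release Step.**

1. Node $i$ draws $r_i$ and, for each neighbor $j$, an independent uniform mask $\mu_{ij}\in\mathbb A$. It sends these, its data and its state to its neighbors.
2. It chooses a contribution $a_i\in\mathbb A$, using $(D_j,r_j)_{j\in\bar{\mathrm N}_i}$ and independent coins of its own.
3. It writes $e_i=a_i+\sum_{j\in\mathrm N_i}(\mu_{ij}-\mu_{ji})$ into its state.
4. Earlier values of $e_1,\dots,e_n$ are forwarded through the states, so that every node learns $\sum_i e_i=\sum_i a_i$ after $\delta$ further rounds.

The difficulty is to make the law of $\sum_i a_i$ an informative function of $\Phi(D)$ alone. No node knows $\Phi(D)$, and distant nodes share no secret.

**Definition 2.** For a real function $F$ of the data, $\|F\|_{\mathrm G}$ is the infimum of all $M>0$ such that
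$$
F(D)=M\,\mathbb E\prod_{i\in\mathrm V}g_i\big((D_j,r_j)_{j\in\bar{\mathrm N}_i}\big)\quad\text{for all }D, \tag{1}
$$
with independent $r_j$ and Borel functions $|g_i|\le1$. Requiring $0\le g_i\le1$ defines $\|F\|_{\mathrm G}^+$. The infimum of the empty set is $\infty$.

**Proposition 1.** *(i) Suppose a DCP repeats the release step and uses the data in no other way. If in each round the law of $\sum_i a_i$ depends on $D$ only through $\Phi(D)$, the DCP is strongly private.*

*(ii) Suppose each component of $\Phi$ satisfies $\|\Phi_k\|_{\mathrm G}<M$. Then a strongly private DCP of fixed state dimension computes $\Phi$, and*
$$
\mathbb E\|\mathbf y_i(t)-\Phi(D)\|^2\le \frac{mM^2}{t-\delta},\qquad t>\delta .
$$

**Example 1.** Let $D_i\in[-1,1]$ and $\Phi(D)=\prod_iD_i$. Take the multiplicative group $\mathbb A=\{\pm1\}$, and let $a_i$ have mean $D_i$. The exposed signs are uniform apart from their product, whose mean is $\Phi(D)$. Averaging this product over time recovers the answer.

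### 3.2 Smooth Tasks

Define
$$
s^+=\frac12\min_{c\in\mathrm V}\sum_{i\in\mathrm V}d_i\left\lfloor\frac{\mathrm{dist}(i,c)}2\right\rfloor .
$$

**Theorem 1.** *Let $\Phi:[0,1]^d\to\mathbb R^m$ be of class $C^s$ with $s>s^+$. Then a strongly private DCP of fixed state dimension computes $\Phi$, with mean-square error $O(1/t)$.*

After extension and rescaling, the theorem applies to every task that is smooth near a compact set $X$.

**[Distributed Convex Optimization]** Let the costs $f_i(\mathbf y,D_i)$ be smooth in both arguments. Suppose their sum is strongly convex in $\mathbf y$ for each $D$ near $X$. The minimizer is smooth by the implicit function theorem, so it can be computed with strong privacy. Least squares with full column rank and $\ell_2$-regularized logistic regression are examples.

### 3.3 Network Linear Equations

Let node $i$ hold the equation $\mathbf H_i^\top\mathbf y=z_i$. Let $X$ be a compact set of solvable systems $\mathbf H\mathbf y=\mathbf z$ with $\mathbf H\in\mathbb R^{n\times m}$ of rank $m$, and denote the solution by $\mathbf y^*$.

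The network will release random combinations of its equations. A veto makes the law of each released equation depend on $\mathbf y^*$ alone. Let $\mathbf P_{\mathbf H}$ be the orthogonal projection onto $\ker\mathbf H^\top$, and put
$$
\omega(\mathbf H,\xi)=\det(\mathbf H^\top\mathbf H)^{1/2}\,\big(1-\|\mathbf H^\top\xi\|^2-\|\mathbf P_{\mathbf H}\xi\|^2\big)_+^Q .
$$
By compactness there is a $B$ such that $\omega$ vanishes for $\xi\notin[-B,B]^n$. Regard $(\mathbf H_i,\xi_i)$ as the data of node $i$. We will show that, for a large integer $Q$, the function $\omega$ has a representation (1) with $0\le g_i\le1$.

**Private Linear Equation Solver.** Fix $\Lambda>2\max(1,\max_X\|\mathbf y^*\|)$ and $\mathbb A=(\mathbb R/\Lambda\mathbb Z)^{m+2}$. Repeat the release step as follows.

1. Node $i$ draws $\xi_i$ uniformly from $[-B,B]$ and includes it in its message.
2. With probability $g_i$ it contributes $a_i=(\xi_i\mathbf H_i,\ \xi_iz_i,\ 0)$. Otherwise it vetoes by contributing a uniform element of $\mathbb A$.
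3. A released sum $(\mathbf u,b,0)$, with entries taken in $[-\Lambda/2,\Lambda/2)$, is read as the equation $\mathbf u^\top\mathbf y=b$. Sums with a nonzero last entry are discarded.
4. Each node keeps the last $m$ such equations. It sets $\mathbf y_i$ to their solution if that is unique, and to zero otherwise.

**Theorem 2.** *On the set $X$ above, this time-invariant DCP is strongly private. From any initial state there is an almost surely finite time $T$ such that $\mathbf y_i(t)=\mathbf y^*$ for all $i$ and all $t\ge T$. Moreover, $\Pr(T>t)\le Ce^{-ct}$, uniformly on $X$.*

The solver therefore has no truncation error and no hidden state.

## 4 Limits of Dynamical Privacy

### 4.1 Smoothness and Distance

Let $s^*$ be the infimum of all $s>0$ such that every $C^s$ task on $[0,1]^d$ is computed by a perfectly private DCP. Define
$$
s^-=\frac12\max_{A,B}\ \min(d_A,d_B)\left\lfloor\frac{\mathrm{dist}(A,B)-1}2\right\rfloor ,
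$$
where $A,B$ range over disjoint nonempty sets of nodes.

**Theorem 3.** *(i) For every $0<s<s^-$ there is a $C^s$ task $\Phi:[0,1]^d\to\mathbb R^2$ that no perfectly private DCP computes. Hence $s^-\le s^*\le s^+$.*

*(ii) If exactly two nodes $a,b$ hold data, then*
$$
s^*=\frac12\min(d_a,d_b)\left\lfloor\frac{\mathrm{dist}(a,b)-1}2\right\rfloor .
$$

*(iii) In general, $s^+\le C(s^-+d)\log(2d)$ with an absolute constant $C$.*

Part (i) places no limit on state dimension, local computation or convergence time.

The intuition is that a secret random variable spans only two hops, so distant data must interact through a chain of independent secrets. A link that carries $N$ distinguishable values attenuates the signal by $\sqrt N$. At resolution $1/K$, data of dimension $k$ take $K^k$ values, and the details of a $C^s$ task have size $K^{-s}$. Those details can cross $L$ links when $s>kL/2$.

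**Example 2.** For two scalars held nine hops apart, $s^*=2$. With one scalar at every node, $s^*=\Theta(n^2)$ on paths and rings, and $s^*=\Theta(n^{3/2})$ on square grids. The lower bounds follow by taking two opposite portions of the network as $A$ and $B$.

### 4.2 Constrained Optimization

The obstruction already occurs in a very simple instance of the constrained problems of [2].

**Theorem 4.** *Let each node hold $\beta_i\in[0,1]$, and let node $a$ also hold $\gamma\in[0,1]$. If some node has distance at least $9$ from $a$, then no perfectly private DCP computes*
$$
\Phi=\operatorname*{arg\,min}_{y\le\gamma}\sum_i(y-\beta_i)^2=\min\Big(\frac1n\sum_i\beta_i,\ \gamma\Big).
$$

Theorems 3 and 4 concern exact equality of laws. They do not extend to a positive lower bound on leakage.

**Proposition 2.** *For every continuous task on $[0,1]^d$ and every $\epsilon>0$, some DCP computes $\Phi$ and has trajectory laws within total variation distance $\epsilon$ whenever $\Phi(D)=\Phi(D')$.*

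## 5 Conclusions

Exposing every state need not expose the data. If messages within a round are secure, every smooth task on bounded, finite-dimensional data can be computed while the states reveal only the answer. For linear equations this can be done in finite time. The lack of secret memory instead shows up as a smoothness requirement that grows with distance, and it excludes some elementary constrained problems.

We have not determined whether $s^*=s^+$ for every graph and data placement. Efficient versions of the protocols, and simultaneous protection against curious nodes, also remain open.

## Appendices

### A. Proof of Proposition 1

(i) Consider the map from the masks to $\big(\sum_{j\in\mathrm N_i}(\mu_{ij}-\mu_{ji})\big)_i$. Since $\mathrm G$ is connected, it is a continuous homomorphism onto the zero-sum subgroup of $\mathbb A^n$. Its value is therefore uniform on that subgroup. Given the contributions, $(e_i)$ is uniform subject to $\sum e_i=\sum a_i$.

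The law of $(e_i)$ thus depends only on $\Phi(D)$. The rest of the new state is a data-independent function of $(e_i)$ and the old state. This proves strong privacy.

For forwarding, each node keeps a table of all values $e_j$ of age at most $\delta$. It copies the entries for $j$ from the next node on a shortest path to $j$. An entry is correct once its age is at least the distance to $j$. This takes a fixed state dimension.

(ii) Treat the components independently, each with $\mathbb A=\{\pm1\}$. Represent $\Phi_k$ by (1), and let $a_i=1$ with probability $(1+g_i)/2$. Then $\prod_i a_i$ is a sign with mean $\Phi_k(D)/M$, so (i) applies.

At time $t$, each node outputs $M$ times the running mean of $t-\delta$ independent copies of this sign. The strong law gives convergence. The variance in each component is at most $M^2/(t-\delta)$. ∎

### B. Proof of Theorem 1

**Lemma 1.** *We have*
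$$
\|FF'\|_{\mathrm G}\le\|F\|_{\mathrm G}\|F'\|_{\mathrm G},\qquad
\Big\|\sum_kF_k\Big\|_{\mathrm G}^{1/n}\le\sum_k\|F_k\|_{\mathrm G}^{1/n}
$$
*whenever the right sides are finite. The sum may be countable. The same holds for $\|\cdot\|^+_{\mathrm G}$.*

*Proof.* For products, use independent randomness and multiply the local factors.

For sums, let $F_k=M_k\mathbb E\prod_i g_{i,k}$ with $S=\sum_kM_k^{1/n}<\infty$. Each node independently draws an index, equal to $k$ with probability $M_k^{1/n}/S$. Node $i$ uses $g_{i,k}$ if all nodes of $\bar{\mathrm N}_i$ drew $k$, and uses $0$ if they disagree. By connectivity, the product vanishes unless all indices agree. Its expectation is
$$
\sum_k\frac{M_k}{S^n}\cdot\frac{F_k}{M_k}=S^{-n}\sum_kF_k .\qquad ∎
$$

Theorem 1 follows from Proposition 1(ii) and the next lemma.

**Lemma 2.** *If $s>s^+$, then $\|F\|_{\mathrm G}\le C\|F\|_{C^s}$ on $[0,1]^d$, with $C$ independent of $F$.*

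*Proof.* Assume $\|F\|_{C^s}=1$.

**Step 1.** We split $F$ into levels. Extend $F$ to a periodic function with $C^s$ norm at most $C$. By Jackson's theorem [18], it is within $C2^{-\ell s}$ of a trigonometric polynomial of degree at most $2^\ell$ in each variable. Taking differences gives $F=\sum_{\ell\ge0}F_\ell$, where $F_\ell$ has that degree and $\|F_\ell\|_\infty\le C2^{-\ell s}$.

A $1$-periodic trigonometric polynomial $f$ of degree at most $J$ satisfies
$$
f(x)=\frac1K\sum_{p=0}^{K-1}f(p/K)\,V(x-p/K),\qquad K=4J .
$$
Here $V$ is twice the Fejér kernel of order $2J$ minus that of order $J$. Consequently $K^{-1}\sum_p|V(x-p/K)|\le3$.

Apply this identity in every variable, with $K=2^{\ell+2}$ and $K_i=K^{d_i}$. We obtain
$$
F_\ell(D)=\sum_{p_1,\dots,p_n}a(p_1,\dots,p_n)\prod_i\varphi_{i,p_i}(D_i), \tag{2}
$$
where $p_i$ takes $K_i$ values, $\|a\|_\infty\le CK^{-s}$, and $\sum_{p}|\varphi_{i,p}(D_i)|\le3^{d_i}$.

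**Step 2.** We transform the coefficients. Let $c$ attain the minimum in $s^+$, and put $L_i=\lfloor\mathrm{dist}(i,c)/2\rfloor$. Let $W_i$ be the Sylvester–Hadamard matrix of order $K_i$. Its entries are $\pm1$, and $U_i=K_i^{-1/2}W_i$ is symmetric and orthogonal.

For each $i$ with $L_i\ge1$ in turn, apply $U_i^{L_i}E_i$ to the $i$-th index of the array, where $E_i$ is a diagonal sign matrix. Suppose the signs are random. By Hoeffding's inequality, a given new entry exceeds $\lambda$ times the old maximum in absolute value with probability at most $2e^{-\lambda^2/2}$. There are $K^d$ entries, so some choice of signs increases the maximum by a factor of at most $\sqrt{2\ln(4K^d)}$.

Fix such choices. The final array $b$ satisfies
$$
\|b\|_\infty\le C(\log K)^{n/2}K^{-s},
$$
and applying the matrices $E_iU_i^{L_i}$ to $b$ recovers $a$.

**Step 3.** We distribute the factors. For each $i$ with $L_i\ge1$, take a shortest path $c=w_0,w_1,\dots$ to $i$. For $1\le j\le L_i$, node $w_{2j-1}$ draws an independent uniform index $\tau_{i,j}$ with $K_i$ values. Both $w_{2j-2}$ and $w_{2j}$ see this index. Assign factors as follows.

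- Node $w_{2L_i}$ is $i$ or a neighbor of $i$. It takes the factor $\sum_p\varphi_{i,p}(D_i)E_i(p,p)W_i(p,\tau_{i,L_i})$.
- Node $w_{2j}$, for $1\le j<L_i$, takes the factor $W_i(\tau_{i,j+1},\tau_{i,j})$.
- Node $c$ takes $b$, with the $i$-th index set to $\tau_{i,1}$ if $L_i\ge1$, and summed against $\varphi_{i,\cdot}(D_i)$ if $L_i=0$. In the latter case $c$ sees $D_i$.

A node with several factors multiplies them. Each average over an index $\tau_{i,j}$ contributes $K_i^{-1}$, while each $W_i$ equals $K_i^{1/2}U_i$. By (2), the expected product of all the factors is
$$
F_\ell(D)\prod_iK_i^{-L_i/2}=K^{-s^+}F_\ell(D).
$$
Hence $\|F_\ell\|_{\mathrm G}\le C(\log K)^{n/2}K^{s^+-s}$. The $n$-th roots of these bounds are summable over $\ell$, and Lemma 1 completes the proof. ∎

### C. Proof of Theorem 2

**Lemma 3.** *Fix any placement of $d$ coordinates among the nodes, and fix $s>s^+$.*

*(i) If $f>0$ on $[0,1]^d$ and $\|\log f\|_{C^s}\le R$, then $\|f\|^+_{\mathrm G}\le C(R)$.*

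*(ii) If $q$ is smooth and compactly supported on $\mathbb R^d$, then $\|q_+^Q\|^+_{\mathrm G}<\infty$ for every integer $Q>nd$.*

*Proof.* (i) The space $C^s$ is a Banach algebra up to a constant, so $\|f^{1/J}-1\|_{C^s}\to0$ as $J\to\infty$, uniformly over such $f$. By Lemma 2 there is an integer $J=J(R)$ with $f^{1/J}=1+\mathbb E\prod_i g_i$ and $|g_i|\le1$. Now
$$
1+\prod_i g_i=2\sum_{\substack{\varepsilon\in\{\pm1\}^n\\ \prod_i\varepsilon_i=1}}\ \prod_i\frac{1+\varepsilon_ig_i}2 .
$$
Lemma 1 bounds $\|f^{1/J}\|_{\mathrm G}^+$ by a constant depending only on $n$. It then bounds the $J$-th power.

(ii) Scale so that $q\le1$. For each $j\ge1$, take a smooth tensor-product partition of unity $(\chi_{j,\alpha})_\alpha$, formed by translates of one fixed bump scaled to boxes of side $c2^{-j}$. Choose $c$ so that $q$ varies by at most $2^{-j-1}$ on each box.

Keep the boxes that meet $\{2^{-j}\le q\le2^{1-j}\}$. There are $O(2^{jd})$ of them at level $j$. Let $\Xi$ be the sum of all kept bumps. Then $\Xi\ge1$ on $\{q>0\}$, and
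$$
q_+^Q=\sum_{(j,\alpha)\text{ kept}}2^{-jQ}\,\chi_{j,\alpha}\,\frac{(2^jq)^Q}{\Xi},
$$
where each term is zero outside its box.

On a kept box of level $j$ we have $\frac12\le2^jq\le\frac52$. Only levels within $2$ of $j$ contribute to $\Xi$ there. After rescaling the box to the unit cube, the logarithm of $(2^jq)^Q/\Xi$ is therefore bounded in $C^s$, uniformly in $j$ and $\alpha$.

The rescaling acts on each coordinate separately, and $\chi_{j,\alpha}$ is a product of one-variable factors in $[0,1]$. Both can be absorbed into the local functions in (1). By (i), each term has $\|\cdot\|_{\mathrm G}^+\le C2^{-jQ}$. Since $\sum_j2^{jd}2^{-jQ/n}<\infty$, Lemma 1 applies. ∎

We now prove the theorem. The functions $\log\det(\mathbf H^\top\mathbf H)$ and $1-\|\mathbf H^\top\xi\|^2-\|\mathbf P_{\mathbf H}\xi\|^2$ are smooth near the compact set of admissible $(\mathbf H,\xi)$. Extend them by a smooth cutoff. Lemmas 1 and 3 then give $\omega=M\,\mathbb E\prod_i g_i$ on that set, with $0\le g_i\le1$. Consequently
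$$
\Pr(\text{no veto},\ \xi\in \mathrm d\xi)=\frac{\omega(\mathbf H,\xi)}{M(2B)^n}\,\mathrm d\xi .
$$

Let the columns of $\mathbf Z$ be an orthonormal basis of $\ker\mathbf H^\top$. The map $\xi\mapsto\mathbf v=(\mathbf H^\top\xi,\mathbf Z^\top\xi)$ has absolute determinant $\det(\mathbf H^\top\mathbf H)^{1/2}$. It takes $\omega\,\mathrm d\xi$ to $(1-\|\mathbf v\|^2)_+^Q\,\mathrm d\mathbf v$, which does not involve the data.

Thus the probability $\pi_0>0$ of no veto is the same for all datasets. Given no veto, $\mathbf u=\mathbf H^\top\xi$ has a fixed density on the unit ball. In that case
$$
\sum_i a_i=(\mathbf u,\ \mathbf u^\top\mathbf y^*,\ 0).
$$
Given at least one veto, the sum is uniform on $\mathbb A$. Its law therefore depends only on $\mathbf y^*$, and Proposition 1(i) gives strong privacy.

A vetoed sum almost surely has a nonzero last entry. The other sums are read correctly, by the choice of $\Lambda$. Their normals $\mathbf u$ are independent and have a density, so almost surely any $m$ of them are linearly independent.

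All outputs are therefore exact from $\delta$ rounds after the $m$-th round without a veto. The waiting time is a sum of $m$ independent geometric variables with parameter $\pi_0$, which gives the tail bound. ∎

### D. Proof of Theorem 3

Call a task $\Phi$ on $[0,1]^d$ *rigid* if it has the following property. Whenever $\|F\|_{\mathrm G}<\infty$ and $F=h\circ\Phi$ almost everywhere for a bounded Borel $h$, the function $F$ is almost everywhere constant.

**Lemma 4.** *No perfectly private DCP computes a nonconstant rigid task.*

*Proof.* We show by induction that the history up to time $t$ has the same law $\nu_t$ for almost every $D$. This is clear for $t=0$.

Fix a history $w$ and a product $R=\prod_iR_i$ of rational boxes. Let $F_{w,R}(D)$ be the probability that the next state lies in $R$. The event $\mathbf x_i(t+1)\in R_i$ is determined by $w$ and $(D_j,r_j(t))_{j\in\bar{\mathrm N}_i}$. Hence $\|F_{w,R}\|_{\mathrm G}\le1$. Also, $F_{w,R}(D)$ is jointly Borel in $(w,D)$.

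Draw $D$ uniformly. Then draw $D'$ from the conditional law of $D$ given $\Phi(D)$, conditionally independently of $D$. Almost surely the two datasets have the same answer, and both have history law $\nu_t$. Perfect privacy then gives $F_{w,R}(D)=F_{w,R}(D')$ for $\nu_t$-almost every $w$.

By Fubini's theorem, for $\nu_t$-almost every $w$ the conditional variance of $F_{w,R}(D)$ given $\Phi(D)$ is zero. Rigidity makes $F_{w,R}$ almost everywhere constant. The countably many boxes $R$ determine a law, so another application of Fubini's theorem completes the induction.

The whole trajectory, and hence the limit of $\mathbf y_i(t)$, has the same law for almost every $D$. This is impossible if the limit is a nonconstant continuous function of $D$. ∎

**Lemma 5.** *Let $\|F\|_{\mathrm G}<\infty$ and $L=\lfloor(\mathrm{dist}(A,B)-1)/2\rfloor\ge1$. Fix the data outside $A\cup B$. Form a matrix $Y$ of values of $F$, with at most $N$ choices of the data of $A$ as rows and at most $N$ choices of the data of $B$ as columns. Then*
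$$
\sigma_j(Y)\le CNj^{-(L+1)/2},
$$
*where $C$ depends only on $L$ and $\|F\|_{\mathrm G}$. The same form of bound holds for a difference of two such matrices.*

*Proof.* Let $\mathrm V_j$ be the set of nodes at distance $j$ from $A$. For $1\le j\le L$, let $z_j$ collect the random numbers of $\mathrm V_{2j-1}\cup\mathrm V_{2j}$. These variables are independent, and the layers involved meet neither $A$ nor $B$.

Group the factors of (1) as follows. For $0\le j<L$, group $j$ consists of $\mathrm V_{2j}\cup\mathrm V_{2j+1}$. Group $L$ consists of all remaining nodes. The random numbers of $\mathrm V_0$ occur only in group $0$, and those beyond $\mathrm V_{2L}$ occur only in group $L$. Integrating them out gives
$$
F=M\,\mathbb E\big[G_0(D_A,z_1)\,G_1(z_1,z_2)\cdots G_{L-1}(z_{L-1},z_L)\,G_L(z_L,D_B)\big],\qquad |G_j|\le1 .
$$
So $Y/M$ is a product of $L+1$ operators, with Hilbert–Schmidt norms at most $\sqrt N,1,\dots,1,\sqrt N$.

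Every Hilbert–Schmidt operator satisfies $\sigma_j(T)\le\|T\|_{\rm HS}/\sqrt j$. Both claims now follow from Ky Fan's inequalities [19]:
$$
\sigma_{i+j-1}(TT')\le\sigma_i(T)\sigma_j(T'),\qquad
\sigma_{i+j-1}(T-T')\le\sigma_i(T)+\sigma_j(T').\qquad ∎
$$

**Lemma 6.** *Let $K$ be a sufficiently large integer, and let $I$ be a set of $\rho K$ consecutive integers, where $0<\rho\le1$. There is a sign matrix $S$ on $I\times\mathbb Z_K$ with the following property. For every $a:\mathbb Z_K\to\mathbb R$, the matrix $Y_a(i,j)=S(i,j)a(i+j)$ has at least $c\rho^2K$ singular values of size at least $\|a\|_2/\sqrt2$. The constant $c$ is absolute.*

*Proof.* Choose the signs independently. For $1\le \lambda<\rho K$, define
$$
Z_\lambda(i,t)=S(i,t-i)\,S(i+\lambda,t-i),\qquad i,i+\lambda\in I,\quad t\in\mathbb Z_K .
$$
For fixed $\lambda$ these entries are independent uniform signs, because the pairs being multiplied form a forest. Such a matrix has operator norm at most $C\sqrt K$ with probability at least $1-2e^{-K}$ [20, Theorem 4.4.5]. Fix $S$ for which this holds for all $\lambda$.

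Each row of $Y_a$ has norm $\alpha=\|a\|_2$, and we may assume $\alpha>0$. Rows $i$ and $i+\lambda$ have inner product $\sum_tZ_\lambda(i,t)a(t)a(t+\lambda)$. Therefore $\sum_j\sigma_j^2=\rho K\alpha^2$, and
$$
\sum_j\sigma_j^4=\|Y_aY_a^\top\|_{\rm F}^2\le\rho K\alpha^4+CK\sum_{\lambda,t}a(t)^2a(t+\lambda)^2\le CK\alpha^4 .
$$
The singular values below $\alpha/\sqrt2$ contribute at most half of $\sum_j\sigma_j^2$. By Cauchy–Schwarz, the others number at least $(\rho K\alpha^2/2)^2/(CK\alpha^4)$. ∎

**Proof of (i).** Choose $A,B$ attaining $s^-=kL/2$, where $k=\min(d_A,d_B)$. Fix $s<s'<kL/2$. The task will depend on $k$ coordinates $u$ held in $A$ and $k$ coordinates $v$ held in $B$. Rescale $u_1$ so that it ranges over $[0,2]$.

**Step 1.** We construct the task. Let $\chi$ be a smooth function that vanishes outside $[0,1]$ and equals $1$ on $[\frac14,\frac34]$. Choose it to be real analytic on the two remaining open intervals. For each large $\ell$, put
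$$
\rho=2^{-\ell},\qquad K=2^{\ell^2},\qquad\eta_\ell=K^{-s'} .
$$
Take $S$ from Lemma 6 with $I=\{\rho K,\dots,2\rho K-1\}$. Let $R=S\otimes W$, where $W$ is a Hadamard matrix of order $K^{k-1}$. Index the rows and columns of $R$ by $p,q\in\{0,\dots,K-1\}^k$, with $p_1\in I$. Define
$$
\psi_\ell(u,v)=\sum_{p,q}R(p,q)\prod_{j=1}^k\chi(Ku_j-p_j)\,\chi(Kv_j-q_j),
$$
$$
\theta(u,v)=u_1+v_1+\sum_\ell\eta_\ell\big(\psi_\ell(u,v)-\psi_\ell(u-\mathbf e_1,v)\big),
$$
where $\mathbf e_1$ is the first unit vector. Since $\|\psi_\ell\|_{C^s}\le CK^s$, the series converges in $C^s$. Set $\Phi=(\cos2\pi\theta,\sin2\pi\theta)$, which is a nonconstant $C^s$ task.

Different levels occupy disjoint open strips in $u_1$. Hence $\theta$ is smooth in $v_1$ when the other coordinates are fixed. Its derivative in $v_1$ is nonzero almost everywhere, because $\chi'$ takes each nonzero value only on a null set. Preimages of null sets under $\theta$ are therefore null.

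**Step 2.** Suppose $\|F\|_{\mathrm G}<\infty$ and $F=h(\theta)$ almost everywhere, with $h$ bounded and $1$-periodic. Fix $\ell$, and put $h_\ell(t)=h(t+\eta_\ell)-h(t-\eta_\ell)$.

Sample at the points $u=(p+\xi)/K$ and $v=(q+\zeta)/K$, with $\xi,\zeta\in[\frac14,\frac34]^k$. For almost every choice of $\xi$, $\zeta$ and the unused data, we have for all $p,q$
$$
F(u,v)-F(u+\mathbf e_1,v)=R(p,q)\,a(p_1+q_1),\qquad
a(t)=h_\ell\Big(\frac{t+\xi_1+\zeta_1}K\Big).
$$
This matrix is $Y_a\otimes W$. By Lemma 6, it has at least $c\rho^2K^k$ singular values of size at least $\|a\|_2K^{(k-1)/2}/\sqrt2$. Lemma 5 with $N=K^k$ then gives
$$
K^{-1/2}\|a\|_2\le C\rho^{-(L+1)}K^{-kL/2}.
$$

**Step 3.** The last bound holds for almost every value of $\xi_1+\zeta_1$ in $[\frac12,\frac32]$. Squaring it and integrating over that interval yields
$$
\|h_\ell\|_{L^2[0,1]}\le C\rho^{-(L+1)}K^{-kL/2}=o(\eta_\ell)\qquad(\ell\to\infty).
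$$
The $j$-th Fourier coefficient of $h_\ell$ has modulus $2|\sin(2\pi j\eta_\ell)|\,|\hat h(j)|$. Hence $\hat h(j)=0$ for every $j\ne0$, and $h$ is almost everywhere constant. By the last observation of Step 1, so is $F$.

Thus $\Phi$ is rigid, and Lemma 4 applies. Together with Theorem 1, this gives $s^-\le s^*\le s^+$.

**Proof of (ii).** Assume $d_a\ge d_b$. In the definition of $s^+$, take $c$ to be the neighbor of $a$ on a shortest path to $b$. In the definition of $s^-$, take $A=\{a\}$ and $B=\{b\}$. Both choices give the stated value, and (i) gives equality.

**Proof of (iii).** Give node $i$ the mass $\mu(i)=d_i/d$, and put $\lambda=\lceil4s^-/d+2\rceil$. The definition of $s^-$ implies
$$
\min(\mu(A),\mu(B))\,\mathrm{dist}(A,B)\le\lambda . \tag{3}
$$

We use the standard ball-growing argument. Choose a remaining node of positive mass. Grow a ball around it in steps of $8\lambda$, until the next step would at most double the remaining mass inside. This takes at most $\log_2d$ steps. Call the remaining nodes of the ball a cluster, delete the next larger ball, and repeat. Distances are always measured in $\mathrm G$.

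The clusters have total mass at least $\frac12$, and their mutual distances exceed $8\lambda$. If each had mass below $\frac18$, they could be split into two groups of mass at least $\frac18$, contradicting (3). So some cluster $A$ has $\mu(A)\ge\frac18$. It lies within distance $8\lambda\log_2d$ of a node $c$.

For $t>8\lambda$, (3) shows that the nodes at distance at least $t$ from $A$ have mass at most $\lambda/t$. This mass is zero if also $t>\lambda d$. Summing over $t$ gives
$$
\sum_i\mu(i)\,\mathrm{dist}(i,c)\le8\lambda\log_2d+8\lambda+\lambda\ln d .
$$
The claim follows, since $s^+$ is at most $d/4$ times the left side and $d\lambda\le4s^-+3d$. ∎

### E. Proof of Theorem 4

By Lemma 4 it suffices to show that $\Phi$ is rigid. Let $b$ be a node with $\mathrm{dist}(a,b)\ge9$, so that $L\ge4$ in Lemma 5. Suppose $\|F\|_{\mathrm G}<\infty$ and $F=h\circ\Phi$ almost everywhere.

Fix $0<\kappa<\frac12$ and a small $\eta>0$, and put $N=\lfloor\kappa/(2n\eta)\rfloor$. For $\gamma\in[\kappa,1-\kappa]$, consider the vectors $\beta\in(\kappa/2,1-\kappa/2)^n$ whose mean satisfies $\gamma-\eta/2<\bar\beta<\gamma$. They form a nonempty open set.

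For $1\le i\le N$ and $0\le j<N$, obtain $\beta^{ij}$ by adding $n\eta i$ to $\beta_a$ and subtracting $n\eta j$ from $\beta_b$. This vector lies in the cube and has mean $\bar\beta+\eta(i-j)$. The mean is below $\gamma$ if $i\le j$, and above $\gamma+\eta/2$ if $i>j$. By Fubini's theorem, for almost every $\gamma$ we can therefore choose $\beta$ so that, for all $i,j$,
$$
F(\beta^{ij},\gamma+\eta/2)-F(\beta^{ij},\gamma)=\big(h(\gamma+\eta/2)-h(\gamma)\big)\,\mathbf 1_{i>j}.
$$

The $N\times N$ matrix $(\mathbf 1_{i>j})$ has a bidiagonal inverse of norm at most $2$, so its smallest singular value is at least $\frac12$. Lemma 5, applied to the $N$-th singular value, gives
$$
|h(\gamma+\eta/2)-h(\gamma)|\le CN^{-3/2}\le C\eta^{3/2}
$$
for almost every $\gamma\in[\kappa,1-\kappa]$.

Dividing by $\eta$ and letting $\eta\to0$ shows that the distributional derivative of $h$ vanishes on $(\kappa,1-\kappa)$. Since $\kappa$ is arbitrary, $h$ is almost everywhere constant on $(0,1)$. Preimages of null sets under $\Phi$ are null, so $F$ is almost everywhere constant. ∎

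### F. Proof of Proposition 2

It suffices to treat scalar $\Phi$, running the components independently with tolerance $\epsilon/m$. For $k\ge1$, choose a polynomial $P_k$ with $\|P_k-\Phi\|_\infty\le\epsilon_k=c\,\epsilon\,4^{-k}$. By Lemma 2 we may fix $M_k>\max(1,2\|P_k\|_{\mathrm G})$.

In stage $k$, release $n_k=\lceil4^kM_k^2\rceil$ signs with mean $P_k(D)/M_k\in[-\frac12,\frac12]$. The nodes output $M_k$ times their sample mean until the next stage ends. This estim
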